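# Constructing Exactly Bisimilar 1-Complete Abstractions from Control Contraction Metrics using Event-Triggered Sensors with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which continuous-time control systems can be observed through a finite external signal space, with arbitrarily fine resolution on a compact set, such that they become exactly bisimilar to a finite state machine. Both state and input are observed, every continuous input is admitted, and bisimilarity is understood event by event. We show that

1. every $C^2$ plant with a control contraction metric, in particular every stabilizable linear plant, is bisimilar to its strongest asynchronous 1-complete approximation under a suitably designed deterministic sensor with finite memory and one clock;
2. for controllable linear plants of order at least two, no sufficiently fine static quantizer, given by an open cover or a semianalytic partition, has a finite bisimulation;
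3. a linear plant with nonzero input matrix has exact sensors of every resolution if and only if its uncontrollable part is asymptotically periodic.

## I. Introduction

Supervisors for continuous plants are commonly synthesized on a finite state machine that stands in for the plant. If the machine only simulates the plant, a failed synthesis may be an artifact of the abstraction. A bisimilar machine has exactly the symbolic behavior of the plant. It is therefore natural to ask which plants have one.

Finite bisimulations are known for timed automata and o-minimal hybrid systems [4]. In discrete time they exist for controllable linear systems with adapted observations, as shown by Tabuada and Pappas [5], and for some linear systems with finite input alphabets [6]. In continuous time, Caines and Wei [7] studied partitions that are consistent with controlled dynamics, but the general constructions give up exactness. Incrementally stable systems have approximately bisimilar models after sampling [8]. Without incremental stability one obtains approximate simulations [9], [10], or completeness up to a margin on inputs or disturbances [11]–[13].

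Schmuck and Raisch [1] proposed another route. They attach an event-triggered external signal to the continuous-time system and apply the $l$-complete approximation of [2], [3] to it. The natural relation between system and approximation is then a bisimulation if and only if the external behavior is $l$-complete and states with the same last $l$ symbols simulate each other (see also [14]). Their continuous-time example meets this criterion using overlapping cells, but its signals obey no differential equation. This leaves open whether plants with real dynamics can meet the criterion at fine resolution.

We answer this question. After fixing notation in Section II, we define static quantizers and sensors with memory in Section III. Section IV constructs exact sensors from a control contraction metric. Section V shows that static quantizers, including those of the type used in [1], fail for controllable linear plants of order at least two. Section VI characterizes the linear plants with nonzero input matrix that have exact sensors of every resolution.

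Our construction goes beyond the work above in three ways: (i) it gives exact bisimilarity in continuous time and in any dimension, (ii) the plant may be unstable, and (iii) inputs are not sampled, and the symbols locate the trajectory at all times. It requires that the sensor can be designed, that the input is observed and has no rate limit, and that there are no hidden disturbances.

Several ingredients are borrowed. The use of contraction to absorb rounding errors comes from [8], the use of a stabilizing feedback for this purpose from [9], and the metric from Manchester and Slotine [15]. Comparing a plant with a nominal copy resembles control with a guide [16].

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. A *plant* is a system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\quad n,m\ge1,\tag{1}$$
with $f$ of class $C^2$. Its signal space is $W=\mathbb R^{n+m}$. A *trajectory* is a continuous map $w=(x,u)$ from an interval to $W$ that satisfies (1).

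Let $\mathcal B_E$ be a set of infinite words over a finite alphabet. Its *strongest asynchronous $l$-complete approximation* [2] consists of the words with two properties: the first $l+1$ symbols begin some word of $\mathcal B_E$, and every block of $l+1$ consecutive symbols occurs in some word of $\mathcal B_E$. It is realized by a finite state machine that stores the last $l$ symbols.

**Definition 1** (cf. [15], condition (5)). Let $K\subset W$ be compact and let $M(x)$ be a symmetric positive definite matrix of class $C^2$. Put $A=\partial f/\partial x$, $B=\partial f/\partial u$ and
$$Q=\sum_i f_i\,\frac{\partial M}{\partial x_i}+MA+A^\top M .$$
Then $M$ is a **control contraction metric on $K$** if, at every point of $K$,
$$v\ne0,\ \ B^\top Mv=0\quad\Rightarrow\quad v^\top Qv<0. \tag{2}$$

**Example 1.** For a stabilizable linear plant, choose $F$ with $A+BF$ Hurwitz. Every Lyapunov matrix $M$ of $A+BF$ satisfies (2). Smooth, globally feedback linearizable plants also have such a metric [15, Cor. 1]. For the inverted pendulum $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$, take $M=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Here $B^\top Mv=0$ means $v_2=-v_1$, and then $v^\top Qv=-2v_1^2$. ◁

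## III. Event-Triggered Sensors

We consider two kinds of sensors. Both define a signal map in the sense of [1], which assigns symbols and event times to a trajectory.

**Definition 2.** A **static quantizer** is a finite family of *cells* $(I_G)_{G\in\Gamma}$ of one of the following types.

- (a) The cells form an open cover of $W$. A symbol $G$ is held until the trajectory first leaves $I_G$. Then any symbol whose cell contains the exit point may be issued.
- (b) The cells form a partition of $W$ into semianalytic sets, for example polyhedra. The symbol is that of the current cell.

A *configuration* is a pair $(w,G)$ with $w\in I_G$, and every configuration is *initial*. A *step* is a trajectory on a compact interval, together with its symbols, that contains exactly one change of symbol. In case (a) it ends at that change.

Type (a) is the construction of [1, Ex. 1], and type (b) is the classical one. For both, a piecewise analytic trajectory on a compact interval can be *followed*: it splits into finitely many steps and a remainder inside the last cell. For (a), choose at every event a cell containing a ball of fixed radius around the exit point. For (b), an analytic curve meets a semianalytic set in finitely many points and intervals.

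**Definition 3.** A **sensor with memory** on a compact set $K\subset W$ has a finite set $\Gamma$ of symbols, a stop symbol $\bot$, a clock $c$ with $\dot c=1$, and open sets $J_G\subset W\times\mathbb R$ for $G\in\Gamma$.

- Each $w\in K$ is assigned an *initial* configuration $(w,0,G)$ with $(w,0)\in J_G$.
- An *event* occurs when $(w,c)$ first leaves $J_G$. A fixed function of $(w,c,G)$ then returns either a new clock value and symbol with $(w,c')\in J_{G'}$, or $\bot$. It returns $\bot$ only if $w\notin K$.
- Every trajectory on a compact interval causes finitely many events.

A *step* leads from a configuration $(w,c,G)$ along a trajectory to the configuration after the next event. We regard $\bot$ as a configuration whose only step is a loop. The *cell* $I_G$ is the projection of $J_G$ to $W$.

A sensor of either kind has **resolution** $\varepsilon$ on a set if all cells meeting that set have diameter at most $\varepsilon$. A *path* is a sequence of consecutive steps. The configurations at which its steps begin and end are its *nodes*, and their symbols form its *word*. The external behavior $\mathcal B_E$ is the set of words of infinite paths from initial configurations. We write $E_l$ for the set of configurations reached from initial ones by at least $l$ steps.

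**Definition 4.** A **finite bisimulation** is an equivalence $\approx$ with finitely many classes on some $E_l$ such that $e\approx e'$ implies the following:

- $e$ and $e'$ carry the same symbol;
- every step from $e$ to some $d$ is matched by a step from $e'$ to some $d'\approx d$.

A sensor is **exact** if every configuration in $E_0$ has a step and equality of symbols is a bisimulation on $E_0$.

**Lemma 1.** (i) For an exact sensor, $\mathcal B_E$ is asynchronously 1-complete. Relating each configuration to its symbol gives a bisimulation with the machine that realizes the strongest asynchronous 1-complete approximation.

(ii) If the configurations in some $E_l$ are bisimilar to states of any finite state machine, then the sensor has a finite bisimulation.

*Proof.* (i) Let $\mathcal G$ be the graph with an edge $G\to G'$ whenever some step in $E_0$ leads from symbol $G$ to symbol $G'$. By exactness, each edge can be taken from every configuration with symbol $G$. Hence $\mathcal B_E$ is the set of infinite walks in $\mathcal G$ from initial symbols, and every edge occurs in such a walk. So $\mathcal B_E$ equals its 1-complete approximation, and $\mathcal G$ is the transition graph of the machine after the first symbol.

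(ii) Declare two configurations equivalent if they are bisimilar and carry the same symbol. ∎

## IV. Constructing an Exact Sensor

Let $M$ be a control contraction metric on $K$. Then $Q-2\rho MBB^\top M$ is negative definite on $K$ for large $\rho$. Otherwise a limit of points and unit vectors, as $\rho\to\infty$, would violate (2). Put $L=-\rho B^\top M$. There are $\alpha>0$ and a compact neighborhood $K_1$ of $K$ such that
$$Q+MBL+(MBL)^\top\preceq-3\alpha I\quad\text{on }K_1. \tag{3}$$

For a small $\delta>0$ and constants $a,b\in(0,1]$, let
$$\eta=a\delta,\qquad h\in[\,b\delta^2/2,\ b\delta^2\,],\qquad g=b\delta h .$$
A symbol is a triple $G=(p,q,\iota)$ with $p\in g\mathbb Z^n$, $q\in\frac\eta2\mathbb Z^m$, $(p,q)\in K_1$ and $\iota\in\{0,1\}$. We regard $p$ as a nominal state and $q$ as a nominal input. Define
$$\Phi=(x-p)^\top M(p)(x-p)+c^2,\qquad z=u-q-L(p,q)(x-p),$$
$$J_G=\{(x,u,c):\ \Phi<\delta^2,\ \|z\|<\eta\}. \tag{4}$$
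Initially $(p,q)$ is a lattice point nearest to $w$, and $\iota=0$.

At an event, let $j\in\mathbb Z^m$ be nearest to $2z/\eta$, and put $q'=q+\eta j/2$. Ties are always broken by a fixed rule.

- If $\Phi<\delta^2$, put $p'=p$, $c'=c$ and $\iota'=0$.
- If $\Phi=\delta^2$, the event is a **tick**. Let $p'\in g\mathbb Z^n$ be nearest to $p+hf(p,q)$, and put $c'=c-h$ and $\iota'=1$.

The new symbol is $(p',q',\iota')$ if $(p',q')\in K_1$, and $\bot$ otherwise.

The update of $p$ ignores where the trajectory hit the surface $\Phi=\delta^2$. This is what makes the sensor exact. The next lemma shows that the update nevertheless captures the trajectory again.

**Lemma 2.** There are $a,b$ such that, for all small $\delta$ and all $h$ in the stated range, the construction defines a sensor with memory on $K$. All its cells have diameter $O(\delta)$.

*Proof.* See Appendix. ∎

The next symbol is a function of $G$ and of the *type* $(\iota',j)$ of the event. By (4), the only possible types are
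$$\iota'=1,\ \|j\|\le2\qquad\text{and}\qquad\iota'=0,\ \|j\|=2. \tag{5}$$

**Lemma 3.** From every point of $J_G$, every type in (5) can be enforced as the next event by a Lipschitz input.

*Proof.* Let $z_0$ and $\Phi_0$ be the current values and put $z^*=\eta j/2$. We prescribe $z$ and apply $u=q+L(p,q)(x-p)+z$. All points of the segment from $z_0$ to $z^*$, except possibly $z^*$, satisfy $\|z\|<\eta$.

For $\iota'=0$, traverse this segment at constant speed. Since $\dot x$ is bounded on $J_G$, a sufficiently short traversal keeps $\Phi<\delta^2$. The event occurs at $z=z^*$.

For $\iota'=1$, use the locally Lipschitz feedback
$$z=z^*+(z_0-z^*)\,\min\Big\{1,\ \frac{\delta^2-\Phi}{\delta^2-\Phi_0}\Big\}.$$
The solution stays in the bounded set $J_G$ while $\Phi<\delta^2$. Since $\dot c=1$, it reaches $\Phi=\delta^2$ within time $2\delta$. At that moment $z=z^*$. ∎

We can now state our main result.

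**Theorem 1.** Let the plant (1) have a control contraction metric on a compact set $K$. For every sufficiently small $\varepsilon>0$ there is a sensor with memory on $K$, with resolution $\varepsilon$ and $O(\varepsilon^{-3n-m})$ symbols, such that the following hold.

- **(i)** The sensor is exact. Hence the observed plant is bisimilar to its strongest asynchronous 1-complete approximation.
- **(ii)** Until $\bot$ is issued, the number $k(t)$ of ticks up to time $t$ satisfies $|t-hk(t)|\le\varepsilon$, where $h>0$ is a constant of the sensor.
- **(iii)** The words of the trajectories on $[0,\infty)$ that start in $K$ and never cause $\bot$ are exactly the words of the approximation that avoid $\bot$ and contain infinitely many ticks.

*Proof.* Apply Lemma 2 with $\delta$ a small fixed multiple of $\varepsilon$. The number of symbols is $O(g^{-n}\eta^{-m})=O(\delta^{-3n-m})$.

**(i)** By Lemma 3, the set of successor symbols of a configuration is nonempty and depends only on its symbol. Now use Lemma 1.

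**(ii)** We have $c=t-hk(t)$ and $|c|\le\delta$.

**(iii)** Such a trajectory causes infinitely many ticks by (ii). Conversely, Lemma 3 realizes any word of the approximation step by step. If the word has infinitely many ticks, the total duration is infinite by (ii). ∎

**Remark 1.** The laws in Lemma 3 enforce a chosen word from every initial value carrying its first symbol. Verification and planning for $\omega$-regular properties of the symbols therefore reduce, without conservatism, to Büchi emptiness problems on $\mathcal G$. The precision $\varepsilon$ enters only through the meaning of the symbols.

**Remark 2.** Some acceptance condition as in (iii) is unavoidable. For $\dot x=u$ and $K=[0,1]\times[1,2]$, the input can alternate between $1$ and $2$ any finite number of times within $K$. At fine resolution, a finite machine generating these words also generates an infinite word all of whose cells meet $K$. No trajectory on $[0,\infty)$ stays that close to $K$.

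## V. Static Quantizers

We now show that neither kind of static quantizer can replace the sensor of Theorem 1.

**Theorem 2.** **(i)** Let $n\ge2$ and let $\Omega\subset W$ be open and nonempty. Assume that either

- the plant is linear and controllable, or
- $f$ is analytic and $[\,f,\ \partial f/\partial u\,]$ has rank $n$ at some point of $\Omega$.

Then there is $\varepsilon_0>0$ such that no static quantizer with resolution $\varepsilon_0$ on $\Omega$ has a finite bisimulation.

**(ii)** A controllable linear plant with $n=1$ has exact polyhedral partitions of every resolution on every compact set.

*Proof.* See Appendix. ∎

By Lemma 1(ii), increasing $l$ does not help in case (i). The reason is that two equivalent configurations keep their displacement along slowly varying inputs. A static quantizer forgets how a point was reached, so this displacement can be added to itself within one equivalence class. The sensor of Section IV escapes the argument because $p$ depends on the route taken.

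**Example 2.** For the pendulum of Example 1, $[\,f,\ \partial f/\partial u\,]$ has rank two wherever $x_2\ne0$. The pendulum thus has exact sensors with memory on every compact set, but no sufficiently fine static quantizer with a finite bisimulation. ◁

## VI. Linear Plants

Consider $\dot x=Ax+Bu$ with $B\neq0$. Let $\mathcal C$ be the controllable subspace and $A_u$ the map induced by $A$ on $\mathbb R^n/\mathcal C$. We call the uncontrollable part **asymptotically periodic** if

- no eigenvalue of $A_u$ has positive real part, and
- the eigenvalues of $A_u$ on the imaginary axis are semisimple and lie in $\mathrm i\omega\mathbb Z$ for one $\omega>0$.

**Lemma 4.** If the uncontrollable part is asymptotically periodic, there are exact sensors with memory of every resolution on every compact set $K$.

*Proof.* Replace $u$ by $u-Fx$, where $A+BF$ is Hurwitz on $\mathcal C$. This is a linear change of coordinates in $W$. The stable subspace of $A+BF$ contains $\mathcal C$, so the plant splits as
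$$\dot x_s=A_sx_s+B_su,\qquad\dot\xi=A_0\xi ,$$
with $A_s$ Hurwitz and $e^{A_0T}=I$ for some $T>0$. Choose coordinates in which $e^{A_0t}$ is orthogonal.

Apply Section IV to the first subsystem and the corresponding projection of $K$, with $T/h$ an integer. Take a finite set $Z$, invariant under $e^{A_0h}$, such that every value of $\xi$ on $K$ has distance less than $\delta$ from $Z$. Extend each symbol by some $\zeta\in Z$, and add the condition $|\xi-e^{A_0c}\zeta|<\delta$ to (4). At ticks replace $\zeta$ by $e^{A_0h}\zeta$.

The quantity $|\xi-e^{A_0c}\zeta|$ is constant both between and at events. So the new condition never causes an event, and Lemma 3 still gives exactness. The cells have diameter $O(\delta)$. ∎

**Lemma 5.** If the uncontrollable part is not asymptotically periodic, no sensor of either kind with sufficiently fine resolution on the closed unit ball has a finite bisimulation.

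*Proof.* See Appendix. ∎

**Theorem 3.** For a linear plant with $B\ne0$ the following are equivalent.

- **(i)** On every compact set there are exact sensors with memory of every resolution.
- **(ii)** On the closed unit ball there are sensors of every resolution that have a finite bisimulation.
- **(iii)** The uncontrollable part is asymptotically periodic.

*Proof.* Definition 4 gives (i) ⇒ (ii), Lemma 5 gives (ii) ⇒ (iii), and Lemma 4 gives (iii) ⇒ (i). ∎

**Remark 3.** These results also describe the continuous-time counterpart of [5], where only the state is observed. All our proofs remain valid if inputs must be locally Lipschitz, since every input we use is Lipschitz or copied from another trajectory.

Now take a linear system of order $N$ whose input matrix has rank $r$, with $0<r<N$. Let its inputs be arbitrary measurable, locally bounded functions. In suitable coordinates its state is $(x,u)$, where $\dot x=A_{11}x+A_{12}u$ and $u\in\mathbb R^r$ is an arbitrary locally Lipschitz signal. The pair $(A_{11},A_{12})$ inherits stabilizability and controllability. Hence exact sensors that read only the state exist whenever the system is stabilizable. If it is controllable, arbitrarily fine static quantizers with a finite bisimulation exist if and only if $N-r=1$.

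## VII. Conclusion

We have shown that a control contraction metric yields, at every resolution on a compact set, an event-triggered sensor for state and input under which the plant is bisimilar to its 1-complete approximation. Static quantizers cannot achieve this for controllable linear plants of order at least two. For linear plants with nonzero input matrix, asymptotic periodicity of the uncontrollable part is necessary and sufficient. A corresponding characterization for nonlinear plants remains open, as does the least number of symbols needed.

## Appendix

### Proof of Lemma 2

Constants $C$ depend only on $f,M,L,K_1$. Put $v=x-p$ and $V(x,p)=v^\top M(p)v$. On the closure of $J_G$ we have $|v|,|u-q|\le C\delta$, which bounds the cells.

**1) Show that a nominal move decreases $\Phi$ at a tick.** Put
$$R=V_x\,f(x,u)+2c,\qquad R'=V_p\,f(p,q)-2c .$$
At a tick $R\ge0$, because $R$ is the derivative of $\Phi$ along the trajectory when $\Phi$ first reaches $\delta^2$. With all matrices taken at $(p,q)$,
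$$f(x,u)-f(p,q)=(A+BL)v+Bz+O(|v|^2+|z|^2).$$
Together with (3) this gives
$$R+R'\le-3\alpha|v|^2+C|v|\,(|v|^2+\eta). \tag{6}$$
Choose $\beta>0$ so small that $|v|<\beta\delta$ implies $V\le\delta^2/2$ and $|V_xf(x,u)|,\ |V_pf(p,q)|\le\delta/2$.

- If $|v|<\beta\delta$, then $|c|>\delta/2$, and $R\ge0$ forces $c>0$. Hence $R'\le-\delta/2$.
- If $|v|\ge\beta\delta$, take $a\le\alpha\beta/C$ and $\delta$ so small that $C|v|\le\alpha$, with $C$ from (6). Then $R'\le R+R'\le-\alpha|v|^2$.

In both cases $R'\le-\mu\delta^2$ for small $\delta$, where $\mu=\alpha\beta^2$.

**2) Show that $(w,c')\in J_{G'}$.** At a tick, $p'=p+hf(p,q)+O(g)$ with $g\le h$. Since $|V_p|\le C\delta$, Taylor's formula gives
$$V(x,p')+(c-h)^2\le\delta^2+hR'+C(\delta g+h^2)\le\delta^2-(\mu-2Cb)\,h\delta^2 .$$
This is less than $\delta^2$ if $b<\mu/(2C)$. At other events $\Phi$ is unchanged and less than $\delta^2$.

At every event the new value of $z$ is
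$$z'=z-\eta j/2+L(p,q)(x-p)-L(p',q')(x-p').$$
As $L$ is $C^1$, we get $\|z'\|\le\eta/4+C(h+\delta\eta)\le\eta/2$ for small $\delta$. Initially $|v|\le Cg$, so $\Phi<\delta^2$ and $\|z\|\le\eta/2$ hold as well.

**3) Show the remaining requirements.** At an event, $|w-(p',q')|\le C\delta$. As $K_1$ is a neighborhood of $K$, for small $\delta$ the symbol $\bot$ occurs only if $w\notin K$.

A bounded time interval contains finitely many ticks, since each lowers $c$ by $h$ and $|c|\le\delta$. Before any other event, $\|z\|$ must rise from at most $\eta/2$ to $\eta$. So $w$ must have moved by at least $\eta/C$ since the preceding event. By uniform continuity this happens finitely often on a compact interval. ∎

### Proof of Theorem 2 (i)

**1) Find a normal form.** We claim that an open part of $\Omega$ has analytic coordinates $(\theta,y,s)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R^m$ with two properties. First, $\theta$ increases strictly along trajectories. Second, the trajectories, parametrized by $\theta$, are exactly the solutions of
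$$dy/d\theta=Ny+Es,\qquad s\text{ continuous}. \tag{7}$$
Here (7) consists of integrator chains: $y$ lists the derivatives $r_i^{(j)}$, $0\le j<n_i$, of functions $r_1,\dots,r_m$ of $\theta$, and $s_i=r_i^{(n_i)}$. Lengths $n_i=0$ are allowed.

- In the linear case use Brunovský's form [17]. After a linear change of coordinates, $w$ lists $\varphi_i,\dot\varphi_i,\dots,\varphi_i^{(k_i)}$ for arbitrary $C^{k_i}$ functions $\varphi_i$, where $k_1\ge k_i\ge0$ and $\sum_i k_i=n$. After a change of sign, $\dot\varphi_1>0$ on part of $\Omega$. Put $\theta=\varphi_1$, $r_1=\dot\varphi_1$ and $n_1=k_1-1$. For $i>1$ put $r_i=\varphi_i$ and $n_i=k_i$. Since $d/d\theta=\dot\varphi_1^{-1}d/dt$ and $k_i\le k_1$, this is a triangular analytic change of coordinates. Time is recovered from $dt=d\theta/r_1$.
- In the analytic case we may assume $f_1>0$ at a point where the rank is $n$. Put $\theta=x_1$, $y=(x_2,\dots,x_n)$ and $s_i=f_{i+1}/f_1$ for $i<n$. By the rank condition, these $s_i$ have independent derivatives with respect to $u$. Complete them by components of $u$.

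Since $n\ge2$, we can renumber so that $dy_1/d\theta=s_1$. Give $r_i^{(j)}$ the weight $n_i-j$, and let $\Lambda_\rho$ multiply each coordinate of $y$ by $\rho$ raised to its weight. Equation (7) is preserved by subtracting a solution, by multiplying $(y,s)$ by a constant, and by the *rescalings*
$$(\theta,y,s)\mapsto\Big(\frac{\theta-\theta_0}\rho,\ \Lambda_\rho^{-1}\big(y-e^{N(\theta-\theta_0)}y_0\big),\ s\Big). \tag{8}$$
We may therefore assume that the chart contains the cube of radius $3$ around the origin.

Suppose that a static quantizer has a finite bisimulation $\approx$ on $E_l$. We will fix a small $\kappa>0$ depending only on the $n_i$, and then a sufficiently small $\varepsilon\le\kappa^2$. If $\varepsilon_0$ is small, all cells meeting the cube of radius $2$ lie in the chart and have diameter at most $\varepsilon$ there.

If $e\approx e'$, every path from $e$ has a *matching path* from $e'$ with equivalent nodes. Corresponding steps lie in the union of the same two touching cells. Their values of $s$ therefore differ by at most $2\varepsilon$.

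**2) Choose a scale.** The *scale* of a pair $e\approx e'$ is the least $\rho\ge0$ such that $|\theta'-\theta|\le\kappa\rho$ and each coordinate of $y'-e^{N(\theta'-\theta)}y$ has modulus at most $\kappa\rho^{\text{weight}}$. A rescaling (8) divides all scales by its factor. In the cube of radius $2$, all scales are bounded by a number $\bar\rho$ that tends to $0$ with $\varepsilon$.

Some pair has positive scale. To see this, start at $(0,y_0,0)$ and move $s_1$ linearly between $0$ and $1$ a total of $l+1$ times, over a short interval of $\theta$. Following this curve gives a node in $E_l$. The curves for different small $y_0$ have disjoint projections to $(\theta,y)$, and two of the resulting nodes are equivalent. They can be taken to satisfy $|\theta|,\|y\|\le1/2$ and $\|s\|\le1$.

Fix $R_0$ such that solutions of (7) with $\|s\|\le1$ starting in $|\theta|,\|y\|\le1$ satisfy $\|y\|\le R_0$ for $|\theta|\le3$. Given a pair of scale $\rho$, apply (8) with this factor, centered at the first configuration of the pair. In these coordinates let
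$$U=\{|\theta|\le3,\ \|y\|\le R_0,\ \|s\|\le1\}.$$
If some pair with first configuration in $U$ has more than twice the current scale, pass to that pair and repeat.

The process stops, since the original scales are at most $\bar\rho$. Each passage moves the original $(\theta,y)$ by $O(\rho)$, so the total movement is $O(\bar\rho)$. For small $\varepsilon$ we thus remain well inside the cube of radius $2$. In the final rescaled coordinates:

- **(N1)** There is an equivalent pair with one configuration at $\theta=0$, $y=0$, $\|s\|\le1$, and the other satisfying $\max(|\theta|,\|y\|)=\kappa$.
- **(N2)** Equivalent configurations, one of which lies in $U$, differ by at most $2\kappa$ in $\theta$ and by $O(\kappa)$ in $y$.

Rescaling does not affect $s$. From now on, the constants in $O(\cdot)$ depend only on the $n_i$.

**3) Obtain a displacement across the flow.** Call the configuration in (N1) with smaller $\theta$ the leader and the other one the follower. Let $\Delta\theta,\Delta y$ denote follower minus leader.

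Let the leader follow the curve on which $s$ moves linearly to $0$ while $\theta$ advances by $\kappa^2$, and stop at its last node. Let the follower match this path. The leader's $(\theta,y)$ changes by $O(\kappa^2)$. By (N2), the follower's $\theta$ advances by some $\tau=O(\kappa)$ with $\tau\ge0$. As $\|s\|\le2$ on its path, its $y$ changes by at most $2\tau+O(\kappa^2)$. Hence, afterwards,
$$2\Delta\theta+\|\Delta y\|\ge\kappa-O(\kappa^2).$$

- If $\|\Delta y\|\ge\kappa/10$, put $\sigma=0$.
- Otherwise $\Delta\theta\ge2\kappa/5$, so $\Delta y_1-\Delta\theta/2\le-\kappa/10$. Put $\sigma=(1/2,0,\dots,0)$ and repeat the move, now taking $s$ to $\sigma$. The follower has $s_1\le1/2+2\varepsilon$ throughout, and again advances by $O(\kappa)$. So $\Delta y_1-\Delta\theta/2$ grows by at most $O(\kappa^2)$.

In both cases we obtain nodes $e_*\approx e_*'$ with $(\theta,y)=O(\kappa)$, $s=\sigma+O(\kappa^2)$ and $\|\Delta y-\Delta\theta\,E\sigma\|\ge\kappa/10-O(\kappa^2)$. Define
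$$\Xi=e^{-N\theta}y-\int_0^\theta e^{-Nt}E\sigma\,dt,\qquad\text{so that}\qquad\frac{d\Xi}{d\theta}=e^{-N\theta}E(s-\sigma). \tag{9}$$
At both nodes, $\Xi=y-\theta E\sigma+O(\kappa^2)$. Hence some coordinate $\lambda$ of $\pm\Xi$ satisfies
$$\lambda(e_*')-\lambda(e_*)\ge\kappa/11. \tag{10}$$

**4) Accumulate the displacement.** By (N2), $\lambda$ differs by at most $C_0\kappa$ on equivalent configurations one of which lies in $U$. Here $C_0$ does not depend on $\kappa$. Fix an integer $k>12C_0$.

From $e_*$, follow the curve on which $s$ moves linearly to $\sigma$ until $\theta=1$, and $s_1$ then rises linearly by $\kappa$ until $\theta=2$. Call the resulting path $\pi_0$ and its last node $d_0$. Then $s_1(d_0)\ge\sigma_1+\kappa-\varepsilon$, and so $\theta(d_0)\in[2-\kappa,2]$.

Call a path *slow* if, along it,
$$s=\sigma+O(\kappa),\qquad s(1)=\sigma+O(\kappa^2),\qquad s(\theta_1)-s(\theta_2)=O(\kappa^2)\ \text{ for }|\theta_1-\theta_2|\le2\kappa .$$
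The path $\pi_0$ is slow. For $j\le k$ we construct slow paths $\pi_j$ from $e_*$ to nodes $d_j\approx d_0$ with
$$\lambda(d_j)\ge\lambda(d_0)+j\kappa/12. \tag{11}$$
The constants may grow in each of the $k$ rounds, and $\kappa$ is fixed afterwards.

Let $\pi_j$ be given. By (N2) it ends at some $\theta\in[3/2,5/2]$, so it lies in $U$. Let $\pi'$ be a matching path from $e_*'$, with last node $d_{j+1}\approx d_j$, and write $s'$ for its $s$-coordinate.

▸ *Show (11).* Corresponding nodes differ by at most $2\kappa$ in $\theta$. So each value $s'(\theta)$ is within $2\varepsilon$ of a value $s(\tilde\theta)$ on $\pi_j$ with $|\theta-\tilde\theta|\le2\kappa$. Therefore $\pi'$ is slow, and $s'-s=O(\kappa^2)$ wherever both are defined. The remaining ranges of $\theta$ have length $O(\kappa)$, and the derivative in (9) is $O(\kappa)$ on them. Integrating (9) gives
$$\lambda(d_{j+1})-\lambda(e_*')=\lambda(d_j)-\lambda(e_*)+O(\kappa^2).$$
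With (10), this proves (11) for $j+1$.

▸ *Show that $d_{j+1}$ is reached from $e_*$ by a slow path.* Both $e_*$ and the point of $\pi'$ at $\theta=1$ are within $O(\kappa)$ of the solution with $s\equiv\sigma$ and $\Xi\equiv0$. Hermite interpolation of the $r_i$ joins them by a polynomial solution of (7) on which $s-\sigma$ and $ds/d\theta$ are $O(\kappa)$. Follow this curve and continue along the trajectory of $\pi'$.

For a partition, this gives a slow path $\pi_{j+1}$ ending at $d_{j+1}$.

For an open cover, the symbol held at $\theta=1$ may differ from that of $\pi'$. However, $s_1'(1)=\sigma_1+O(\kappa^2)$, whereas $s_1'\ge\sigma_1+\kappa-3\varepsilon$ on the last step of $\pi'$. So the cell held at $\theta=1$ is left before that step. At this event, issue the current symbol of $\pi'$, as Definition 2(a) permits. From then on copy the events of $\pi'$. Again we obtain a slow path ending at $d_{j+1}$.

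Finally, (11) gives $\lambda(d_k)-\lambda(d_0)>C_0\kappa$, although $d_k\approx d_0$ and $d_0\in U$. This is a contradiction. ∎

### Proof of Theorem 2 (ii)

In linear coordinates $(x,s)$ the plant is $\dot x=s_1$. Cut each axis at finitely many points, including $0$, into points and open intervals. Take products as cells. Then $s_1$ has constant sign on each cell, and every configuration has a step.

Suppose that some step leads from a cell $P=P_x\times P_s$ to a cell $P'=P_x'\times P_s'$. Take any point of $P$.

- If the step is still in $P$ at the moment of change, then $P\subset\overline{P'}$. Move $s$ into $P_s'$ along a line for a short time. An interval $P_x$ is not left. If $P_x$ is a point, the sign of $s_1$ on $P_s'$ determines $P_x'$. So we enter $P'$.
- Otherwise $P'\subset\overline P$, and the step spends positive time in $P$. Move $s$ linearly to a point of $P_s'$ in time $\tau$. If $P_x$ is a point, then $s_1=0$ on $P_s$ and $x$ stays fixed. If $P_x'=P_x$ is an interval, take $\tau$ small. If $P_x'$ is an endpoint of the interval $P_x$, then $s_1$ points towards it, and we choose $\tau$ so that $x$ arrives at time $\tau$.

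Thus every point of $P$ has a step to $P'$. ∎

### Proof of Lemma 5

Let $K$ be the closed unit ball, let $\varepsilon$ be the resolution, and suppose that $\approx$ is a finite bisimulation on $E_l$. Choose $F$ with $A+BF$ Hurwitz on $\mathcal C$.

**1) Suppose that $\dot\xi=A_u\xi$ has a solution $\xi(t)$ that is unbounded for $t\ge0$.** Since $B\ne0$, adding a small sinusoid to $u=Fx$ gives a periodic trajectory $w_0$ in $K/2$ with nonconstant state. Pick two of its states $x^1,x^2$ at distance $D>0$, and let $\varepsilon<D/8$. Give a symbol the color $i$ if its cell meets $\{w\in K:|x-x^i|\le D/8\}$. States in cells of different colors are at least $D/2$ apart.

For a configuration $e$, consider the paths from $e$ all of whose cells meet $K$. Let $\nu(e)$ be the supremum of the number of color changes in their words, ignoring uncolored symbols. Equivalent configurations have the same $\nu$.

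On these paths $w$ and $\dot x$ are bounded, so each color change takes at least a fixed time. Suppose that the state of $e$ projects to a nonzero multiple of some $\xi(t_0)$. Its projection then evolves unboundedly, whatever the input. So these paths have bounded duration, and $\nu(e)<\infty$.

Now add $(\gamma e^{At}x_*,0)$ to $w_0$, where $x_*$ projects to $\xi(0)$. For small $\gamma>0$ the result stays within $D/8$ of $w_0$, and hence in $K$, for as many periods as we like. Its node after $l$ steps has finite but arbitrarily large $\nu$. So $\approx$ has infinitely many classes, a contradiction.

**2) Suppose that all solutions are bounded.** Then $A_u$ has nonzero eigenvalues $\mathrm i\omega_1,\mathrm i\omega_2$ with irrational ratio. Left eigenvectors give complex linear functions $\chi_1,\chi_2$ of $x$ with $\dot\chi_i=\mathrm i\omega_i\chi_i$ under every input.

Take a trajectory on $[0,\infty)$ with $u=Fx$ that stays in $K$ and has $\chi_1,\chi_2\ne0$. For small $\varepsilon$, each of its symbols $G$ has angles $\vartheta_i(G)$ such that $\arg\chi_i$ is within $1/10$ of $\vartheta_i(G)$ on $\overline{I_G}$. For consecutive symbols, take the increment of $\vartheta_i$ in $[-1/5,1/5]$. Along any path with these symbols, the total change of $\arg\chi_i$ differs from the sum of the increments by at most $1/5$.

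The trajectory has events at arbitrarily late times. So two of its nodes $e\approx e'$ lie more than $1/|\omega_1|$ apart in time. The increments between them sum to $2\pi k_i$ with integers $k_i$, and $k_1\ne0$.

Match this path from $e'$, then from the end of the matching path, and so on. After $j$ repetitions of the word, with total duration $T_j$,
$$|\omega_iT_j-2\pi k_i\,j|\le1/5,\qquad i=1,2 .$$
Letting $j\to\infty$ gives $\omega_2/\omega_1=k_2/k_1$, a contradiction. ∎
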